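# A Feasible SQP Algorithm with One Quadratic Program per Iteration and No Second-Order Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasible SQP algorithm of Lawrence and Tits solves one quadratic program and two least squares problems per iteration and searches along an arc. We show that, with a different tilting rule and a modified search along a straight line, the quadratic program alone suffices. The iterates are feasible and the objective decreases monotonically. For bounded, uniformly positive definite Hessian estimates, all accumulation points are KKT points under the Mangasarian–Fromovitz constraint qualification. Suppose further that second-order sufficiency holds at one such point for the multipliers of largest sum, and that the estimates satisfy a two-sided projected Dennis–Moré condition. Then the full step is eventually accepted, the iterates converge two-step superlinearly, and the objective values converge Q-superlinearly. The data need only be twice continuously differentiable. Linear independence, constant rank and strict complementarity are not assumed.

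## 1 Introduction

We study the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,m,\tag{P}$$

with feasible set $X\subseteq\mathbb R^n$ and Lagrangian $L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$. A feasible Sequential Quadratic Programming (SQP) method keeps its iterates in $X$ and uses $f$ as its merit function. It can therefore be interrupted at any time, and it applies when $f$ is undefined outside $X$. The difficulty is the Maratos effect: however close to a solution, the full SQP step may leave $X$ or increase $f$.

Panier and Tits [12] overcome this by tilting the SQP direction into $X$ and bending it with a second-order correction, at a cost of three subproblems per iteration. Lawrence and Tits [11] compute the tilted direction from the single quadratic program

$$\begin{array}{ll}\min&\frac12\langle d,Hd\rangle+\gamma\\ \text{s.t.}&\langle\nabla f(x),d\rangle\le\gamma,\\ &g_j(x)+\langle\nabla g_j(x),d\rangle\le\eta\gamma,\quad j=1,\dots,m,\end{array}\qquad QP(x,H,\eta)$$

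whose form goes back to Polak [13]. They choose $\eta$ by solving a least squares problem. A second least squares problem gives the correction, and it requires constraint values at an auxiliary point that may be infeasible. They prove global convergence under the linear independence constraint qualification (LICQ) and uniform bounds on the Hessian estimates. Two-step superlinear convergence follows if one adds $C^3$ data, second-order sufficiency, strict complementarity, and Powell's two-sided condition [14] on the estimates. Their Section 5 asks whether these assumptions can be relaxed and whether the subproblems can be solved more cheaply.

Partial answers are known. Qi and Wei [15] analyze a version of [12] under constant rank and strong second-order conditions, and Jian et al. [9] dispense with strict complementarity. Both keep a correction. Bonnans et al. [3] avoid the correction asymptotically by giving up monotonicity of $f$. Birge, Qi and Wei [2] use one tilted QP but do not obtain a superlinear rate. Kostreva and Chen [10] let the tilt vanish; as far as we know, their rate result presupposes that full steps are accepted.

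Other approaches change the subproblem or the merit function. Quadratically constrained subproblems give a superlinear rate under weak assumptions when the constraint Hessians are used [1], and they give feasible first-order descent methods [17]. Stabilized SQP [18, 19] handles nonunique multipliers but does not maintain feasibility. Interior methods can take full steps asymptotically [6], but they work with a barrier function in place of $f$.

In this paper we remove both least squares problems, the auxiliary evaluation and the arc. We also weaken the assumptions of [11] and strengthen its conclusion.

- LICQ is replaced by the Mangasarian–Fromovitz constraint qualification (MFCQ), strict complementarity is dropped, and $C^2$ replaces $C^3$.
- Second-order sufficiency is required only on the critical cone, and only for the multipliers of largest sum.
- The bounds on the Hessian estimates are those of [11]. The accuracy condition on them reduces to that of [11] in the setting of that paper.
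- Besides two-step superlinear convergence of the iterates, we obtain Q-superlinear convergence of the objective values. Eventually each iteration evaluates the problem functions at just one point, which is strictly feasible.

We know of no earlier monotone feasible SQP method proved to converge superlinearly with one QP per iteration and no correction, even for nondegenerate problems.

The idea is to aim for a constraint margin that is much larger than $\|d\|^2$ but much smaller than the objective gap. A margin that absorbs curvature is familiar from [3, 6]. In a monotone method it is affordable only when the gap is much larger than the squared distance to the solution, so the iteration must be driven into that region. Outside the region our tilt grows without bound and the step acts as a centering step, in the spirit of Huard [8]. The smallest constraint slack then cannot decrease, and so the iterates cannot approach the boundary without entering the region. The same margin turns out to select a limiting set of multipliers.

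Section 2 states the algorithm. Section 3 proves global and local convergence. Section 4 gives a choice of Hessian estimates for which the accuracy condition can be verified with nonunique multipliers. Sections 5 and 6 contain a discussion and conclusions.

## 2 Algorithm

Let $I(x)=\{j: g_j(x)=0\}$. For $\lambda\ge0$ write $|\lambda|=\sum_j\lambda^j$ and $\operatorname{supp}\lambda=\{j:\lambda^j>0\}$. We abbreviate $\langle d,Hd\rangle$ to $H[d]$. Derivatives of $L$ are taken with respect to $x$. The following assumptions hold throughout.

**Assumption 1.** $X\neq\emptyset$.

**Assumption 2.** The functions $f,g_1,\dots,g_m$ are of class $C^1$.

**Assumption 3 (MFCQ).** For each $x\in X$ there is an $h$ with $\langle\nabla g_j(x),h\rangle<0$ for all $j\in I(x)$.

We solve $QP(x,\nu H,\eta)$ with $x\in X$, $H$ symmetric positive definite, $\eta>0$ and a scaling factor $\nu\in(0,1]$. Eliminating $\gamma$ leaves a strongly convex function of $d$, so there is a unique solution $(d,\gamma)$. Define the *predicted decrease* and the *margin* by

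$$\delta=-\gamma,\qquad \tau=\eta\delta .$$

Any multipliers $\mu\ge0$ and $\xi\ge0$ of the QP satisfy

$$\nu Hd+\mu\nabla f(x)+\sum_j\xi^j\nabla g_j(x)=0,\qquad \mu+\eta|\xi|=1,\tag{1}$$

$$g_j(x)+\langle\nabla g_j(x),d\rangle\le-\tau\ \text{ for all } j,\quad\text{with equality on }\operatorname{supp}\xi.\tag{2}$$

Taking the inner product of (1) with $d$ and using complementarity gives

$$\nu H[d]\le\nu H[d]-\langle\xi,g(x)\rangle=\delta\le-\langle\nabla f(x),d\rangle .\tag{3}$$

If $\mu>0$ and $\lambda=\xi/\mu$, then $d$ is the ordinary SQP direction for the constraints $g_j\le-\tau$ and the matrix $\nu(1+\eta|\lambda|)H$. We choose $\nu$ to cancel the factor $1+\eta|\lambda|$ approximately.

**Algorithm FSQP1**

*Parameters:* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$.

*Data:* $x_0\in X$, $H_0$ symmetric positive definite, $\eta_0>0$.

*Step 0 - Initialization.* Set $k=0$ and $\nu_0=1$.

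*Step 1 - Search direction.* Solve $QP(x_k,\nu_kH_k,\eta_k)$, obtaining $d_k,\delta_k,\tau_k$ and any multipliers $\mu_k,\xi_k$. If $d_k=0$, stop. Set $\lambda_k=\xi_k/\mu_k$ if $\mu_k>0$, and $\lambda_k=0$ otherwise.

*Step 2 - Line search.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$g_j(x_k+td_k)\le(1-t)g_j(x_k)-t\left(1-\tfrac{\nu_k}{2}\right)\tau_k,\quad j=1,\dots,m,\tag{4}$$

$$f(x_k+td_k)\le f(x_k)-\alpha t\delta_k.\tag{5}$$

*Step 3 - Updates.* Set $x_{k+1}=x_k+t_kd_k$ and choose a symmetric positive definite $H_{k+1}$. Compute

$$w_k=-\langle\lambda_k,g(x_{k+1})\rangle,\qquad R_k=\|d_k\|+\tau_k+\|\nabla L(x_k,\lambda_k)\|,\qquad r_k=R_k+w_k,$$

$$\eta_{k+1}=\left(\frac{r_k^2\,\ln(2+1/r_k)}{r_k^2+w_k}\right)^{1/2},\qquad \nu_{k+1}=\frac1{1+\eta_{k+1}\min\{|\lambda_k|,1/r_k\}}.\tag{6}$$

Increase $k$ by one and return to Step 1.

The formulas (6) use only quantities already computed. If (4) is tested before (5), then $f$ is never evaluated outside $X$.

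## 3 Convergence Analysis

### 3.1 Global Convergence

We begin with a standard consequence of MFCQ.

**Lemma 1.** *Suppose Assumptions 1–3 hold. Let $x_i\to\bar x\in X$, and let $(\mu_i,\xi_i)\ge0$ with $\mu_i+|\xi_i|$ bounded away from zero. Suppose that $\operatorname{supp}\xi_i\subseteq I(\bar x)$ for large $i$ and that $\mu_i\nabla f(x_i)+\sum_j\xi_i^j\nabla g_j(x_i)\to0$. Then $\bar x$ is a KKT point.*

*Proof.* Divide by $\mu_i+|\xi_i|$ and pass to a convergent subsequence. The limit is a nonzero Fritz John multiplier at $\bar x$. By Assumption 3 its first component is positive. □

**Lemma 2.** *Suppose Assumptions 1–3 hold. If the algorithm stops at $x_k$, then $x_k$ is a KKT point. Otherwise Step 2 is finite, $f(x_{k+1})<f(x_k)$, $g_j(x_{k+1})<0$ for all $j$, $\eta_{k+1}>0$, and $\nu_{k+1}\in(0,1]$.*

*Proof.* If $d_k=0$, then $\delta_k=\tau_k=0$ by (3). By (1) and (2), Lemma 1 applies to a constant sequence.

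If $d_k\ne0$, then $\delta_k,\tau_k>0$. The QP constraints give

$$\begin{aligned}f(x_k+td_k)&\le f(x_k)-t\delta_k+o(t),\\ g_j(x_k+td_k)&\le(1-t)g_j(x_k)-t\tau_k+o(t).\end{aligned}\tag{7}$$

Hence (4) and (5) hold for small $t$. The remaining claims follow from (4)–(6), since $w_k\ge0$ and $r_k>0$. □

From now on we assume that the algorithm does not stop.

**Assumption 4.** There are $0<\sigma_1\le\sigma_2$ such that the eigenvalues of every $H_k$ lie in $[\sigma_1,\sigma_2]$.

**Theorem 1.** *Under Assumptions 1–4, every accumulation point of the sequence generated by FSQP1 is a KKT point of (P).*

*Proof.* Suppose $x_k\to\bar x$ along an index set $\mathcal K$, and $\bar x$ is not a KKT point.

First, $r_{k-1}$ is bounded away from zero on $\mathcal K$. Otherwise, along a subsequence, $d_{k-1}\to0$, $\tau_{k-1}\to0$ and $\nabla L(x_{k-1},\lambda_{k-1})\to0$. Then $x_{k-1}\to\bar x$, and by (2) eventually $\operatorname{supp}\lambda_{k-1}\subseteq I(\bar x)$. Lemma 1, applied to $(1,\lambda_{k-1})$, gives a contradiction.

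Since $w_{k-1}\le r_{k-1}$, (6) now shows that $\eta_k$ and $\nu_k$ stay in a compact subset of $(0,\infty)$ on $\mathcal K$. By (3), $d_k$ is bounded on $\mathcal K$. If $d_k\to0$ along a subsequence, then $\tau_k\to0$ along it, and (1), (2) and Lemma 1 again give a contradiction. By (3), therefore, $\delta_k$ and $\nu_k\tau_k$ are bounded away from zero on $\mathcal K$.

The gradients are uniformly continuous on bounded sets, so the remainders in (7) are uniform on $\mathcal K$. Thus $t_k$ is bounded away from zero there, and $f$ decreases by a fixed amount infinitely often. This contradicts $f(x_k)\downarrow f(\bar x)$. □

### 3.2 Local Convergence

The main step is Proposition 1, which shows that the full step is eventually accepted. Lemmas 3–7 do not depend on the accuracy of $H_k$.

**Assumption 2′.** The functions $f,g_1,\dots,g_m$ are of class $C^2$.

For a KKT point $x^*$, let $I^*=I(x^*)$ and let $\Lambda$ be the set of KKT multipliers. By MFCQ, $\Lambda$ is a compact polyhedron [5]. Define

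$$\kappa=\max_{\lambda\in\Lambda}|\lambda|,\qquad\hat\Lambda=\{\lambda\in\Lambda:|\lambda|=\kappa\},\qquad G(\lambda)=\nabla^2L(x^*,\lambda),$$

and the critical cone

$$\mathcal C=\{h:\langle\nabla f(x^*),h\rangle\le0,\ \langle\nabla g_j(x^*),h\rangle\le0\ \ \forall j\in I^*\}.$$

**Assumption 5.** The sequence $\{x_k\}$ has an accumulation point $x^*$ at which $G(\lambda)[h]>0$ for all $\lambda\in\hat\Lambda$ and all $h\in\mathcal C\setminus\{0\}$.

Second-order conditions restricted to an optimal face of $\Lambda$ come from sensitivity analysis; see Shapiro [16]. Under LICQ and strict complementarity, Assumption 5 coincides with Assumption 5 of [11].

We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if also $B\lesssim A$. Constants $c,C>0$ are independent of $k$ and may change from line to line. Fix $\hat\lambda\in\hat\Lambda$ and put

$$z_k=x_k-x^*,\qquad e_k=\|z_k\|,\qquad\Delta_k=f(x_k)-f(x^*),\qquad W_k=-\langle\hat\lambda,g(x_k)\rangle,$$

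$$\chi_k=\operatorname{dist}(\lambda_k,\hat\Lambda)+\operatorname{dist}(\lambda_{k-1},\hat\Lambda).$$

The sequence $\Delta_k$ decreases strictly to zero, so $\Delta_k>0$ and $e_k>0$.

Three facts will be used repeatedly. The first is Hoffman's bound [7]: the distance to the nonempty solution set of a fixed linear system of equalities and inequalities is at most a constant times the violation of the system. The second follows from MFCQ:

$$|\xi|\lesssim\Big\|\sum_j\xi^j\nabla g_j(x)\Big\|\qquad\text{for $x$ near }x^*,\ \xi\ge0,\ \operatorname{supp}\xi\subseteq I^*.\tag{8}$$

The third follows from Assumption 5 and compactness of $\hat\Lambda$, on splitting $h$ into its projection on $\mathcal C$ and a remainder:

$$G(\lambda)[h]\ge c\|h\|^2-C\operatorname{dist}(h,\mathcal C)^2\qquad\forall h\in\mathbb R^n,\ \lambda\in\hat\Lambda.\tag{9}$$

**Lemma 3.** *Suppose Assumptions 1, 2′ and 3–5 hold. If $\|x-x^*\|$ and $|s|$ are small enough and $g_j(x)\le-s$ for all $j\in I^*$, then*

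$$f(x)-f(x^*)\ge\kappa s+c\|x-x^*\|^2-Cs^2 .$$

*In particular, whenever $e_k$ is small,*

$$e_k^2\lesssim\Delta_k\lesssim e_k,\qquad W_k=\Delta_k+O(e_k^2)\lesssim\Delta_k.\tag{10}$$

*Proof.* Let $z=x-x^*$, $\psi=f(x)-f(x^*)-\kappa s$ and $\psi_+=\max\{\psi,0\}$. Since $\langle\hat\lambda,g(x)\rangle\le-\kappa s$,

$$\psi\ge L(x,\hat\lambda)-f(x^*)=\tfrac12G(\hat\lambda)[z]+o(\|z\|^2).$$

Hoffman's bound gives $\operatorname{dist}(z,\mathcal C)\lesssim\psi_++|s|+\|z\|^2$. By (9), $\psi+C\psi_+^2+Cs^2\ge c\|z\|^2$. If $\psi\le0$, this is the claim. If $\psi>0$, the claim follows because $C\psi^2\le\psi$ for small $\psi$.

For (10), take $s=0$ and use $L(x_k,\hat\lambda)-f(x^*)=O(e_k^2)$. □

The next lemma shows that $R_k$ bounds the error. It also shows that a margin much larger than $R_k^2$ forces $\lambda_k$ towards $\hat\Lambda$.

**Lemma 4.** *Suppose Assumptions 1, 2′ and 3–5 hold. There is an $\epsilon>0$ such that, whenever $e_k\le\epsilon$ and $R_k\le\epsilon$:*

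*(i) $\operatorname{supp}\lambda_k\subseteq I^*$ and $|\lambda_k|\lesssim1$;*

*(ii) there is a $\bar\lambda_k\in\Lambda$ with $\operatorname{supp}\bar\lambda_k\subseteq\operatorname{supp}\lambda_k$ and $e_k+\|\lambda_k-\bar\lambda_k\|\lesssim R_k$;*

*(iii) $\tau_k\operatorname{dist}(\lambda_k,\hat\Lambda)\lesssim R_k^2$.*

*Proof.* We omit the index $k$ and let $J=\operatorname{supp}\lambda$. By (2), $|g_j(x)|\lesssim R$ on $J$. Hence $J\subseteq I^*$, and (8) gives (i).

Put $x'=x+d$ and $v=x'-x^*$. Then

$$\|\nabla L(x',\lambda)\|\lesssim R,\qquad\|\nabla L(x^*,\lambda)\|\lesssim\|v\|+R.$$

If no element of $\Lambda$ were supported in $J$, then $-\nabla f(x^*)$ would have positive distance from the closed cone generated by $\{\nabla g_j(x^*):j\in J\}$. There are finitely many sets $J$, so this is impossible for small $\epsilon$. Hoffman's bound therefore gives a $\bar\lambda\in\Lambda$, supported in $J$, with $\|\lambda-\bar\lambda\|\lesssim\|v\|+R$.

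By (2), $g_j(x')\le-\tau+CR^2$ for all $j$, and $g_j(x')=-\tau+O(R^2)$ on $J$. Consequently $\langle\nabla g_j(x^*),v\rangle=O(R+\|v\|^2)$ on $J$, and

$$\langle\nabla L(x^*,\lambda),v\rangle=\sum_{j\in J}(\lambda^j-\bar\lambda^j)\langle\nabla g_j(x^*),v\rangle=O\big((\|v\|+R)(R+\|v\|^2)\big).$$

Since $L(x^*,\lambda)=f(x^*)$, the trapezoidal rule gives, uniformly for bounded $\lambda$,

$$\begin{aligned}L(x',\lambda)-f(x^*)&=\tfrac12\langle\nabla L(x',\lambda)+\nabla L(x^*,\lambda),v\rangle+o(\|v\|^2)\\&\le CR(\|v\|+R)+o(\|v\|^2).\end{aligned}$$

On the other hand, Lemma 3 at $x'$ with $s=\tau-CR^2$ gives

$$L(x',\lambda)-f(x^*)=f(x')-f(x^*)-|\lambda|\tau+O(R^2)\ge(\kappa-|\lambda|)\tau+c\|v\|^2-CR^2.$$

Because $\tau\le R$, replacing $|\lambda|$ by $|\bar\lambda|$ costs at most $CR(\|v\|+R)$. For small $\epsilon$ we obtain

$$\|v\|^2+(\kappa-|\bar\lambda|)\tau\lesssim R(\|v\|+R).$$

Both terms on the left are nonnegative. Thus $\|v\|\lesssim R$, which gives (ii), and $(\kappa-|\bar\lambda|)\tau\lesssim R^2$. Hoffman's bound gives $\operatorname{dist}(\bar\lambda,\hat\Lambda)\lesssim\kappa-|\bar\lambda|$, and (iii) follows. □

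**Lemma 5.** *Suppose Assumptions 1, 2′ and 3–5 hold. Then $x_k\to x^*$ and $r_k\to0$. For large $k$ we have $\mu_k>0$, and the following hold with $\theta_k=\nu_k/\mu_k$.*

*(i) $\theta_kH_kd_k+\nabla L(x_k,\lambda_k)=0$, $\delta_k=-\langle\nabla f(x_k),d_k\rangle$, and*

$$\delta_k+|\lambda_k|\tau_k=\theta_kH_k[d_k]-\langle\lambda_k,g(x_k)\rangle.\tag{11}$$

*(ii) $\nu_k=(1+\eta_k|\lambda_{k-1}|)^{-1}$ and $\theta_k\asymp1$. If $\nabla f(x^*)\ne0$, then $|\lambda_k|\asymp1$ and $|\theta_k-1|\lesssim\chi_k$. If $\nabla f(x^*)=0$, then $\nu_k\to1$, $\theta_k\to1$, $\chi_k\to0$ and $\tau_k=o(e_k)$.*

*(iii) $\|d_k\|+\tau_k\asymp R_k\asymp r_k\asymp e_k$, and $e_{k+1}\lesssim e_k$.*

*(iv) $-\langle\lambda_k,g(x_k)\rangle=\Delta_k+O(e_k^2)$ and $w_k=\Delta_{k+1}+O(e_k^2)$.*

*Proof.* Consider any $k\ge1$ with $e_k$ small, and in particular $e_k\le\epsilon/2$. We have

$$e_k\lesssim r_{k-1},\qquad\min\{|\lambda_{k-1}|,1/r_{k-1}\}\lesssim1.$$

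Both bounds are trivial if $r_{k-1}>\epsilon/2$. Otherwise they follow from Lemma 4 at index $k-1$, because $\|x_k-x_{k-1}\|\le r_{k-1}$. By (6),

$$\eta_k^2\le\ln(2+C/e_k),\qquad1/\nu_k\lesssim1+\eta_k.$$

Write $\nabla f=\nabla L(\cdot,\hat\lambda)-\sum_j\hat\lambda^j\nabla g_j$ in (3) and use (2). This gives

$$\nu_k\sigma_1\|d_k\|^2+\kappa\tau_k\le\delta_k+\kappa\tau_k\le Ce_k\|d_k\|+W_k.\tag{12}$$

Since $W_k\lesssim e_k$, it follows that $\|d_k\|+\delta_k\lesssim(1+\eta_k)\sqrt{e_k}$. Hence, for each fixed $p\geq 0$,

$$(1+\eta_k)^p(\|d_k\|+\tau_k)\to0\quad\text{as }e_k\to0.\tag{13}$$

By (13), if $x_k$ lies in a small enough ball about $x^*$, then (10) applies at index $k+1$ and gives $e_{k+1}\lesssim\sqrt{\Delta_{k+1}}$. Since $\Delta_k\to0$, the iterates eventually remain in that ball, and $x_k\to x^*$.

For large $k$, (2) and (13) give $\operatorname{supp}\xi_k\subseteq I^*$. By (1) and (8), $|\xi_k|\lesssim\mu_k+\|d_k\|$. Therefore

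$$1=\mu_k+\eta_k|\xi_k|\le C(1+\eta_k)\mu_k+o(1).$$

Thus $\mu_k>0$ and $\theta_k\lesssim1+\eta_k$. Dividing (1) and (3) by $\mu_k=(1+\eta_k|\lambda_k|)^{-1}$, and using complementarity, proves (i). By (i) and (13), $(1+\eta_k)R_k\to0$. So Lemma 4 applies for all large $k$, and $r_k\to0$. The formula for $\nu_k$ in (ii) follows, and

$$\theta_k=\frac{1+\eta_k|\lambda_k|}{1+\eta_k|\lambda_{k-1}|}.\tag{14}$$

Suppose $\nabla f(x^*)\ne0$. Then $0\notin\Lambda$, so $|\lambda_k|\asymp1$ and $\kappa>0$. By (14), $\theta_k\asymp1$ and $|\theta_k-1|\lesssim\big||\lambda_k|-|\lambda_{k-1}|\big|\lesssim\chi_k$. By (12), $\tau_k\lesssim e_k$.

Suppose $\nabla f(x^*)=0$. Then $\Lambda=\{0\}$ by (8), and $|\lambda_k|\lesssim R_k$. Hence $\chi_k\to0$ and $\eta_k|\lambda_k|\to0$. By (6), also $\eta_k|\lambda_{k-1}|\lesssim\eta_kr_{k-1}\to0$. Finally, $\tau_k\le\eta_k\|\nabla f(x_k)\|\|d_k\|=o(e_k)$ by (13). This proves (ii).

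In both cases $\tau_k\lesssim e_k$, so (2) gives $\langle\nabla g_j(x_k),d_k\rangle=O(e_k)$ on $\operatorname{supp}\lambda_k$. Also $R_k\asymp\|d_k\|+\tau_k$ by (i) and (ii). Therefore

$$\begin{aligned}\theta_kH_k[d_k]&=-\langle\nabla L(x_k,\bar\lambda_k),d_k\rangle-\sum_j(\lambda_k^j-\bar\lambda_k^j)\langle\nabla g_j(x_k),d_k\rangle\\&\le Ce_k(\|d_k\|+e_k).\end{aligned}$$

Thus $\|d_k\|\lesssim e_k$, and $w_k\lesssim e_{k+1}\lesssim e_k$. Together with $e_k\lesssim R_k$, this proves (iii).

Finally, $\nabla L(\cdot,\lambda_k)=O(e_k)$ within distance $O(e_k)$ of $x^*$. So $L(x_i,\lambda_k)=f(x^*)+O(e_k^2)$ for $i=k,k+1$, which is (iv). □

All relations below are asserted for large $k$. The harder case is $\nabla f(x^*)\neq0$. In that case $W_k>0$ for $k\ge1$, and (4) gives

$$W_{k+1}\ge(1-t_k)W_k+t_k\kappa\tau_k/2.\tag{15}$$

Define

$$\omega_k=\frac{e_k^2}{W_k},\qquad N_k=\ln\frac1{\Delta_k},\qquad a_k=\frac{N_ke_k^2}{\Delta_k}.$$

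The region described in the introduction is the one where $\omega_k$ is small. The sequence $N_k$ increases to infinity, and $N_k\asymp\ln(1/e_k)$ by (10).

**Lemma 6.** *Suppose Assumptions 1, 2′ and 3–5 hold, and $\nabla f(x^*)\ne0$. Then:*

*(i) $\delta_k\asymp\Delta_k/(1+\eta_k)$ and $\tau_k\asymp\min\{1,\eta_k\}\Delta_k$;*

*(ii) $N_{k+1}\le3N_k$, $\ \eta_{k+1}^2\asymp N_ke_k^2/\Delta_{k+1}$, and $a_k\lesssim\eta_k^2$;*

*(iii) $\operatorname{dist}(\lambda_k,\hat\Lambda)\lesssim e_k^2/\tau_k\lesssim\omega_k+1/N_k$, and $\omega_{k+1}\lesssim\omega_k+1/N_k$.*

*Proof.* By (11) and Lemma 5(iii),

$$e_k^2\lesssim\|d_k\|^2+\tau_k^2\lesssim\delta_k+|\lambda_k|\tau_k.$$

By (11) and Lemma 5(iv), $\delta_k+|\lambda_k|\tau_k=\Delta_k+O(e_k^2)$. With (10), these give $(1+\eta_k)\delta_k=\delta_k+\tau_k\asymp\Delta_k$, which is (i).

By (6) and Lemma 5(iii, iv),

$$\eta_{k+1}^2\asymp\frac{N_ke_k^2}{e_k^2+\Delta_{k+1}}.\tag{16}$$

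Since $e_k\lesssim e_{k-1}$ and $e_k^2\lesssim\Delta_k$, it follows that $\eta_k^2\gtrsim e_k^2/\Delta_k$. Hence $\tau_k\gtrsim\min\{1,\eta_k^2\}\Delta_k\gtrsim e_k^2$.

We claim that $\Delta_{k+1}\gtrsim e_k^2$. If $t_k\|d_k\|\le e_k/2$, then $e_{k+1}\ge e_k/2$, and the claim follows from (10). Otherwise $t_k\gtrsim1$, and $\Delta_{k+1}\gtrsim W_{k+1}\gtrsim\tau_k\gtrsim e_k^2$ by (15).

The claim gives $\Delta_{k+1}\gtrsim\Delta_k^2$, so $N_{k+1}\le3N_k$. It also allows us to delete $e_k^2$ from the denominator of (16). Then $a_{k+1}\lesssim\eta_{k+1}^2$, because $e_{k+1}\lesssim e_k$. This proves (ii).

The first bound in (iii) is Lemma 4(iii). By (i) and (ii),

$$\frac{e_k^2}{\tau_k}\lesssim\frac{e_k^2}{\Delta_k}\Big(1+\frac1{\eta_k^2}\Big)\lesssim\omega_k+\frac1{N_k}.$$

Finally, (15) gives $\omega_{k+1}\lesssim e_k^2/\min\{W_k,\tau_k\}$. □

We now show that the iterates must enter the region.

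**Lemma 7.** *Suppose Assumptions 1, 2′ and 3–5 hold, and $\nabla f(x^*)\ne0$. Then $\liminf_k\omega_k=0$.*

*Proof.* Suppose not. Then $W_k\lesssim e_k^2$, so $\Delta_k\asymp e_k^2$ by (10). Lemma 6(ii) gives $\eta_k\to\infty$. Consequently

$$\nu_k\to0,\qquad\delta_k=o(\Delta_k),\qquad\tau_k\asymp\Delta_k=o(e_k).$$

By Lemma 5(iii), $\|d_k\|^2\asymp e_k^2\asymp\Delta_k$.

Let $s_k=\min_j(-g_j(x_k))$, which is positive for $k\ge1$. By (11),

$$|\lambda_k|\tau_k\ge c\Delta_k+|\lambda_k|s_k-\delta_k.$$

Since $|\lambda_k|\asymp1$ and $\delta_k+\nu_k\tau_k=o(\Delta_k)$, we get $(1-\nu_k/2)\tau_k\ge s_k$ for large $k$. By (4), $s_{k+1}\ge s_k>0$ for all large $k$. But $I^*\ne\emptyset$ and $x_k\to x^*$, so $s_k\to0$, a contradiction. □

Next we impose an accuracy condition on $H_k$. Let $P$ be the orthogonal projection onto the linear span of $\mathcal C$, and let $G_k=G(\lambda_k)$.

**Assumption 6.** $\ \|P(H_k-G_k)Pd_k\|\le\big(O(\chi_k)+o(1)\big)\|d_k\|$.

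Under LICQ and strict complementarity, $\lambda_k$ tends to the unique multiplier, $\chi_k\to0$, and $P$ projects onto the tangent space of the active constraints. Assumption 6 is then equivalent to the two-sided condition in Assumption 6 of [11]. Conditions of Dennis–Moré type on the critical cone are studied in [4]. The allowance $O(\chi_k)$ only weakens the assumption, and it will be used in Section 4. We also consider the one-sided version.

**Assumption 6′.** $\ \|P(H_k-G_k)d_k\|\le\big(O(\chi_k)+o(1)\big)\|d_k\|$.

**Lemma 8.** *Suppose Assumptions 1, 2′ and 3–5 hold, and let $v_k=z_k+d_k$. Then*

$$\|v_k\|^2\lesssim\|P(H_k-G_k)d_k\|^2+(\chi_k+|\theta_k-1|+\zeta_k)^2e_k^2+e_k\tau_k+e_k^3,\tag{17}$$

*where $\zeta_k\to0$, and $\zeta_k=O(e_k)$ if the second derivatives are locally Lipschitz. Under Assumption 6,*

$$\|v_k\|^2\lesssim(\chi_k^2+o(1))e_k^2+e_k\tau_k+\Delta_k^2.\tag{18}$$

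*Under Assumption 6′, (18) holds without the term $\Delta_k^2$.*

*Proof.* We omit the index $k$ and put $q=\tau+e^2\lesssim e$. For $j\in I^*$,

$$\langle\nabla g_j(x^*),v\rangle=g_j(x)+\langle\nabla g_j(x),d\rangle+O(e^2).$$

By (2), this is at most $Cq$, and on $\operatorname{supp}\lambda$ its absolute value is at most $Cq$. With $\bar\lambda$ from Lemma 4(ii), we deduce

$$\langle\nabla f(x^*),v\rangle=-\sum_j\bar\lambda^j\langle\nabla g_j(x^*),v\rangle=O(q),$$

$$\langle\nabla L(x^*,\lambda),v\rangle=\sum_j(\lambda^j-\bar\lambda^j)\langle\nabla g_j(x^*),v\rangle=O(eq).$$

By Hoffman's bound, $\|v-Pv\|\le\operatorname{dist}(v,\mathcal C)\lesssim q$.

Write $\nabla L(x,\lambda)=\nabla L(x^*,\lambda)+Gz+u$ and set $\zeta=\|u\|/e$. This $\zeta$ has the stated properties. Lemma 5(i) gives

$$Gv=(G-H)d+(1-\theta)Hd-\nabla L(x^*,\lambda)-u.$$

Taking the inner product with $v$,

$$G[v]\le\big(\|P(H-G)d\|+C(|\theta-1|+\zeta)e\big)\|v\|+Ceq.$$

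Now apply (9) at the point of $\hat\Lambda$ nearest to $\lambda$. Since $\|v\|\lesssim e$,

$$G[v]\ge c\|v\|^2-Cq^2-C\chi e\|v\|.$$

These two inequalities give (17).

By Lemma 5(ii), $|\theta-1|\lesssim\chi+o(1)$, so the claim under Assumption 6′ follows. For Assumption 6, Hoffman's bound and (10) give $\operatorname{dist}(z,\mathcal C)\lesssim\Delta+e^2\lesssim\Delta$. Hence $\|d-Pd\|\lesssim\Delta+q$, and

$$\|P(H-G)d\|\le\|P(H-G)Pd\|+C(\Delta+q).$$

Substituting this in (17) gives (18). □

**Proposition 1.** *Suppose Assumptions 1, 2′ and 3–5 hold, together with Assumption 6 or 6′. Then $t_k=1$ for all large $k$. Moreover, $\chi_k\to0$, $\tau_k=o(e_k)$ and $\Delta_{k+1}=o(\Delta_k)$.*

*Proof.* **Case 1: $\nabla f(x^*)=0$.** Lemma 5 gives $\chi_k\to0$, $\tau_k=o(e_k)$ and $\nu_k\to1$. Here $\Delta_k\asymp e_k^2$, so $w_k\lesssim e_k^2\lesssim r_k^2$, and (6) gives $\eta_k\to\infty$. By (3), $\|d_k\|^2=o(\nu_k\tau_k)$. Since $g_j(x_k+d_k)\le-\tau_k+C\|d_k\|^2$, test (4) holds at $t=1$.

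By (18), $v_k=o(e_k)$. Therefore

$$f(x_k+d_k)-f(x^*)=o(\Delta_k),\qquad\delta_k=\langle\nabla f(x_k),z_k\rangle+o(e_k^2)=2\Delta_k+o(\Delta_k).$$

Since $\alpha<\frac12$, test (5) holds at $t=1$, and $\Delta_{k+1}=o(\Delta_k)$.

**Case 2: $\nabla f(x^*)\ne0$.** We proceed in four steps.

*(a) The iterates remain in the region.* We have $z_{k+1}=(1-t_k)z_k+t_kv_k$. The function $(z,W)\mapsto\|z\|^2/W$ is convex for $W>0$ and nonincreasing in $W$. So (15) gives

$$\omega_{k+1}\le(1-t_k)\omega_k+\frac{2t_k\|v_k\|^2}{\kappa\tau_k}.$$

By Lemma 6 and (10),

$$\frac{\Delta_k^2}{\tau_k}\lesssim\Delta_k+\frac{\Delta_k}{\eta_k^2}\lesssim\Delta_k+\frac{\Delta_k^2}{N_ke_k^2}\lesssim\frac1{N_k},\qquad e_k\lesssim\frac1{N_k}.$$

The sequence $\chi_k$ is bounded. Thus (18) and Lemma 6(iii) give, for a fixed constant $C_1$,

$$\omega_{k+1}\le(1-t_k)\omega_k+t_k\Big(\varepsilon_k\omega_k+\frac{C_1}{N_k}\Big),\qquad\varepsilon_k=C\chi_k^2+o(1).\tag{19}$$

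By Lemma 6(iii), $\chi_k\lesssim\omega_k+\omega_{k-1}+1/N_{k-1}$. In view of this and (10), we can fix $\bar\omega>0$ such that, for large $k$,

$$\omega_{k-1},\,\omega_k\le\bar\omega\quad\Longrightarrow\quad\varepsilon_k\le\tfrac16\ \text{ and }\ W_k\ge\tfrac12\Delta_k.\tag{20}$$

For large $k$, the premise of (20) also implies $\omega_{k+1}\le\bar\omega$, by (19). Lemmas 7 and 6(iii) show that the premise holds for arbitrarily large $k$. By induction it holds for all large $k$.

*(b) The sequence $b_k=N_k\omega_k$ is bounded.* If $t_k=1$, then (19), (20) and $N_{k+1}\le3N_k$ give $b_{k+1}\le b_k/2+3C_1$.

If $t_k\le\beta$, we have the two bounds

$$\Delta_{k+1}\ge\Delta_k-t_k\delta_k-Ct_k^2e_k^2\ge(1-Ct_k)\Delta_k,$$

$$\Delta_{k+1}\gtrsim W_{k+1}\ge(1-\beta)W_k\gtrsim\Delta_k.$$

Use the first when $Ct_k\le\frac12$ and the second otherwise. This gives $N_{k+1}-N_k\lesssim t_k$, and hence $N_{k+1}\le(1+t_k/3)N_k$ for large $k$. Since $(1+t/3)(1-5t/6)\le1-t/2$, we obtain, whether $t_k=1$ or $t_k\le\beta$,

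$$b_{k+1}\le(1-t_k/2)b_k+3C_1t_k\le\max\{b_k,6C_1\}.$$

*(c) The full step is accepted.* By (b) and Lemma 6(iii),

$$e_k^2/W_k+e_k^2/\tau_k\lesssim1/N_k,\qquad\chi_k\to0.\tag{21}$$

By Lemma 6(ii), (10) and (15),

$$\eta_{k+1}^2\lesssim\frac{N_ke_k^2}{\min\{W_k,\tau_k\}}\lesssim1.$$

Therefore $\nu_k\asymp1$ and $\delta_k\asymp\Delta_k$. By (21), $e_k^2=o(\nu_k\tau_k)$ and $e_k^2=o(\delta_k)$. Since

$$g_j(x_k+d_k)\le-\tau_k+Ce_k^2,\qquad f(x_k+d_k)\le f(x_k)-\delta_k+Ce_k^2,$$

both tests hold at $t=1$.

*(d) The tilt vanishes.* With $t_k=1$, (2) gives $w_k=|\lambda_k|\tau_k+O(e_k^2)$. By Lemma 5(iv), (21) and Lemma 6(i),

$$\Delta_{k+1}\asymp\tau_k\asymp\eta_k\Delta_k.\tag{22}$$

Hence, by (18) and (21),

$$a_{k+1}\lesssim\frac{N_k\|v_k\|^2}{\tau_k}\lesssim o(1)+N_ke_k+\frac{N_k\Delta_k}{\eta_k}.$$

Since $\eta_k^2\gtrsim a_k\gtrsim N_k\Delta_k$, the last term is $O(\sqrt{N_k\Delta_k})$. So $a_k\to0$. Finally, Lemma 6(ii) and (22) give

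$$\eta_{k+1}^2\asymp\frac{N_ke_k^2}{\tau_k}\asymp\frac{a_k}{\eta_k}\lesssim\sqrt{a_k}\to0.\tag{23}$$

By (22) and (10), $\Delta_{k+1}=o(\Delta_k)$ and $\tau_k=o(e_k)$. □

The main result follows.

**Theorem 2.** *Suppose Assumptions 1, 2′ and 3–6 hold. Then the sequence generated by FSQP1 converges to $x^*$, $t_k=1$ for all large $k$, and $\operatorname{dist}(\lambda_k,\hat\Lambda)\to0$. Furthermore,*

$$\lim_{k\to\infty}\frac{\|x_{k+2}-x^*\|}{\|x_k-x^*\|}=0,\qquad\lim_{k\to\infty}\frac{f(x_{k+1})-f(x^*)}{f(x_k)-f(x^*)}=0.$$

*If Assumption 6′ holds in place of Assumption 6, these conclusions remain true, and in addition $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

*Proof.* By Lemma 5 and Proposition 1, only the rates for $\{x_k\}$ remain to be proved. Proposition 1 and (18) give

$$e_{k+1}\le o(e_k)+C\Delta_k.$$

Since $e_{k+1}\lesssim e_k$ and $\Delta_{k+1}=o(\Delta_k)=o(e_k)$, we get

$$e_{k+2}\le o(e_{k+1})+C\Delta_{k+1}=o(e_k).$$

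Under Assumption 6′ the term $C\Delta_k$ is absent. □

## 4 Implementation with Second Derivatives

When the multiplier is not unique, using exact Hessians does not in general ensure a Dennis–Moré condition. The matrix $H_k$ is built from $\lambda_{k-1}$, while the step depends on $\lambda_k$, and the two need not be close. This is the motivation for stabilized SQP [18]. In FSQP1 the margin provides the stabilization.

Fix $\rho\ge0$ and $0<\sigma_1\le\sigma_2$, and set $\lambda_{-1}=0$. Define

$$M(x,\lambda)=\nabla^2L(x,\lambda)+\rho\sum_j\lambda^j\nabla g_j(x)\nabla g_j(x)^T .$$

Let $H_k$ be obtained from $M(x_k,\lambda_{k-1})$ by projecting each eigenvalue onto $[\sigma_1,\sigma_2]$.

**Theorem 3.** *Suppose Assumptions 1, 2′ and 3 hold, and $H_k$ is chosen as above. Let $x^*$ be an accumulation point of $\{x_k\}$ at which $\hat\Lambda=\{\hat\lambda\}$ and the eigenvalues of $M(x^*,\hat\lambda)$ lie in $[\sigma_1,\sigma_2]$. Then $t_k=1$ for large $k$, $\lambda_k\to\hat\lambda$, and $x_k\to x^*$ Q-superlinearly. If the second derivatives are locally Lipschitz, there is a $q>1$ such that $\|x_k-x^*\|\le\exp(-q^k)$ for large $k$.*

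*Proof.* Assumption 4 holds by construction. If $\hat\lambda^j>0$, then $\nabla g_j(x^*)$ is orthogonal to $\mathcal C$. Hence $PM(x^*,\hat\lambda)=PG(\hat\lambda)$, and Assumption 5 holds.

The eigenvalue projection is the Frobenius-norm projection onto a convex set of matrices containing $M(x^*,\hat\lambda)$. It is therefore nonexpansive and fixes that matrix. By Lemmas 4 and 5, $x_k\to x^*$ and $\{\lambda_k\}$ is bounded, so

$$\|P(H_k-G_k)\|\le\|H_k-M(x^*,\hat\lambda)\|+\|G(\hat\lambda)-G_k\|\lesssim\chi_k+o(1).$$

Thus Assumption 6′ holds, and Theorem 2 applies.

With Lipschitz second derivatives, the term $o(1)$ above is $O(e_k)$. Then (17) becomes

$$e_{k+1}^2\lesssim(\chi_k+|\theta_k-1|)^2e_k^2+e_k\tau_k+e_k^3.\tag{24}$$

Suppose $\nabla f(x^*)=0$. Then $\chi_k\lesssim e_{k-1}$, and $|\theta_k-1|\lesssim\eta_ke_{k-1}$ by (14). Also $\tau_k\lesssim\eta_ke_k^2$ and $\eta_k^2\lesssim\ln(1/e_{k-1})$. So (24) gives $e_{k+1}\lesssim e_{k-1}^{4/3}$, which proves the last claim in this case.

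Suppose $\nabla f(x^*)\ne0$, and put $E_k=\max\{a_k,a_{k-1},\Delta_k^{1/4}\}$, which tends to zero. By Lemma 6(iii) and (23), $\chi_k^2\lesssim E_k$ and $N_ke_k^2/\tau_k\lesssim E_k^{1/2}$. Then (22)–(24) give

$$a_{k+1}\lesssim E_k^{3/2}+N_ke_k\lesssim E_k^{3/2},\qquad\Delta_{k+1}^{1/4}\lesssim a_{k-1}^{1/16}\Delta_k^{1/4}\le E_k^{17/16}.$$

Thus $E_{k+1}\le E_k$ and $E_{k+2}\lesssim E_k^{17/16}$ for large $k$. Since $e_k\lesssim E_k^2$, the claim follows. □

At a given KKT point, $\hat\Lambda$ is a singleton for almost every scaling of the constraints. Indeed, replacing $g_j$ by $g_j/c_j$ with $c_j>0$ amounts to maximizing $\langle c,\lambda\rangle$ over the original polytope $\Lambda$. The maximizer is unique unless $c$ is orthogonal to the difference of two vertices.

Suitable parameters $\rho,\sigma_1,\sigma_2$ exist exactly when $G(\hat\lambda)$ is positive definite on

$$\{h:\langle\nabla g_j(x^*),h\rangle=0\ \ \forall j\in\operatorname{supp}\hat\lambda\}.$$

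This is the usual convexification criterion for augmented Lagrangians. It is the strong second-order condition at the single multiplier $\hat\lambda$.

## 5 Discussion

Section 5 of [11] traces the need for LICQ and strict complementarity to the least squares problem used to choose $\eta_k$. Theorem 2 addresses both questions raised there: that problem and the correction can be removed, and the two assumptions with them. The theorem concerns FSQP1 and makes no new claim about the algorithm of [11] as originally stated.

The assumptions allow second-order sufficiency to fail for some multipliers. Consider

$$\min\ x^{(2)}\quad\text{s.t.}\quad (x^{(1)})^2-x^{(2)}\le0,\qquad-2(x^{(1)})^2-2x^{(2)}\le0.$$

MFCQ holds everywhere. At the solution $x^*=0$, both LICQ and the constant rank condition fail, and $\Lambda=\{\lambda\ge0:\lambda^1+2\lambda^2=1\}$. For the multiplier $(0,\frac12)$, the Hessian of the Lagrangian is negative definite on the critical cone. However, $\hat\Lambda=\{(1,0)\}$ and $M(0,\hat\lambda)=\operatorname{diag}(2,\rho)$. So Theorem 3 applies whenever $2$ and $\rho$ lie in $[\sigma_1,\sigma_2]$.

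Three limitations should be noted. First, as in [11], Assumptions 4 and 6 remain hypotheses when $H_k$ comes from a quasi-Newton update. We verify the matrix conditions only for the choice in Section 4. Second, the margin is deliberately larger than $\|d_k\|^2$, and we do not claim a quadratic rate with exact Hessians. Third, the results are asymptotic. We have not run numerical tests, and centering may cost iterations before full steps begin.

## 6 Conclusions

A monotone feasible SQP method does not need a second-order correction to converge superlinearly. One tilted quadratic program per iteration and a straight line search suffice, under MFCQ, second-order sufficiency for the multipliers of largest sum, and Assumptions 4 and 6 on the Hessian estimates. When the multiplier of largest sum is unique and satisfies the strong second-order condition, suitably convexified exact Hessians give Q-superlinear convergence. It remains open whether a quadratic rate can be obtained at the same cost and under the same assumptions.
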